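# Sharp Asymptotic Limits of Binomial Efficiency Correction for the Tails of Multiplicity Distributions in Heavy-Ion Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the tail of a multiplicity distribution can be recovered from $n$ events recorded with known binomial efficiencies. For a system of volume $V$ whose fluctuations are Gaussian to leading order, and for $\ln V\ll\ln n\ll V$, the recoverable region has a sharp boundary. For Poisson multiplicities with efficiency $\varepsilon$, it lies $t$ standard deviations from the mean, where asymptotically
$$\ln n=\frac{t^2}{2}\,\frac{\operatorname{arccosh}(1/\varepsilon)}{\sqrt{1-\varepsilon^2}} .$$
Inside the boundary, unconstrained maximum likelihood unfolding gives the partition function and the cumulants at the corresponding shifted chemical potentials. Outside it, the tail can be removed or enhanced without any test noticing. The factorial moment correction, summed to all orders, needs $\ln n\ge t^2/(2\varepsilon)$. For distributions within a factor of two of a reference, we also find the exponent of the smallest possible error bar on the log partition function. For a Poisson reference we extend this last result to $\ln n\propto V$.

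## 1. Introduction

Fluctuations of conserved quantities are a principal probe of the QCD phase diagram. Their higher cumulants are sensitive to the tails of the multiplicity distribution, which are distorted by particle losses in the detector. For binomial losses the cumulants can be corrected through factorial moments [1–4]. Luo [3] derived the statistical errors of this correction from the Delta theorem. He observed that they grow rapidly as the efficiency falls, and attributed the growth to a loss of information about the tails.

Those errors belong to one estimator. They do not say how much information is lost, or whether another method could keep more. The question matters because the tails are themselves of interest. Unfolding has been developed to look for a small second component of the distribution [5, 6]. Reweighting the distribution gives the equation of state at other chemical potentials, within a range limited by the measured tail [7, 8].

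In this paper we find the limit that applies to all methods. We assume known binomial efficiencies in finitely many bins. Theorems 1 and 2 concern systems that are Gaussian to leading order, with $\ln V\ll\ln n\ll V$.

- Theorem 1 gives a sharp boundary, which we call the horizon, between the recoverable and the unrecoverable part of the distribution. Maximum likelihood unfolding reaches it with no constraint on the fitted tails.
- Theorem 2 gives the optimal error exponent at every shift of the chemical potentials, for distributions within a factor of two of a reference. It identifies exactly where the factorial moment correction attains this exponent.
- Theorem 3 gives the optimal error exponent when $\ln n$ is proportional to $V$, for distributions within a factor of two of a Poisson reference.

For a perfect detector, the sample size needed for reweighting was found by Chatterjee and Diaconis [9]. Complex analysis of generating functions gives sharp results for lossy population recovery [10–12], which concerns absolute errors of probabilities. We instead need relative errors in a far tail. For Gaussian noise, the imitation of a Gaussian law by laws of bounded or finite support was studied in [13, 14], up to a constant factor in the exponent. Our proofs borrow the Hellinger modulus of continuity [15], the Hermite diagonalization of Gaussian kernels [16], and the use of squared test functions from the classical moment problem.

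Section 2 derives the horizon and Section 3 the error exponent. Section 4 treats the Skellam distribution, including $\ln n\propto V$. Section 5 is a summary, and the appendices prove two lemmas.

## 2. Efficiency Correction for the Tails of Multiplicity Distributions

### 2.1 Setting

Particles are sorted into a fixed number $d$ of bins, by species and phase space. The true counts $N\in\mathbb N^d$ have law $P_0$. Given $N$, the measured counts $m_a$ are independent binomial variables with parameters $N_a$ and $\varepsilon_a\in(0,1)$. Let $\mathcal R$ be the linear map from the law of $N$ to the law of $m$, and put $Q_0=\mathcal RP_0$.

We observe $n$ independent events and write $L=\ln n$. Except in Section 4.2, $V\to\infty$ with
$$\ln V\ll L\ll V. \tag{1}$$
The notation $X\lesssim Y$ means $X\le n^{o(1)}Y$, so powers of $V$ and $L$ are $\lesssim1$. A *ball* is a set $\{|x|\le K\sqrt L\}$ with $K$ fixed. The positive constants $c$ and $C$ may change from line to line.

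Fix densities $\rho_a>0$ and a positive definite matrix $\Sigma$, the covariance per unit volume. Put $D=\operatorname{diag}(\rho_a(1-\varepsilon_a)/\varepsilon_a)$. Choose $A$ such that $A\Sigma A^T=1$ and $ADA^T=\nu$ is diagonal. We label true and measured counts by
$$x=V^{-1/2}A(N-V\rho),\qquad y=V^{-1/2}A(m/\varepsilon-V\rho).$$
A ball contains $\lesssim1$ lattice points of either kind.

For a law $P$ put $Z_P(t)=\sum_xP(x)e^{t\cdot x}$ and $P^t(x)=P(x)e^{t\cdot x}/Z_P(t)$, and write $Z_0=Z_{P_0}$. In the grand canonical ensemble, $P^t$ is the law after the chemical potentials, in units of the temperature, are shifted by $\theta=V^{-1/2}A^Tt$.

We call $P_0$ *regular* if, uniformly for lattice points $x$ and real $t$ in any ball,
$$\ln P_0(x)=-\tfrac12|x|^2+o(L),\qquad \ln Z_0(t)\le\tfrac12|t|^2+o(L). \tag{2}$$
The term of $Z_0(t)$ nearest to $x=t$ shows that the second relation is then an equality. Independent Poisson counts are regular by Stirling's formula. Condition (2) allows correlations between bins, and it does not fix the higher cumulants.

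Define effective efficiencies $\bar\varepsilon_a=1/(1+\nu_a)$. For independent Poisson counts, $\bar\varepsilon_a=\varepsilon_a$. Put
$$\cosh\xi_a=\frac1{\bar\varepsilon_a},\qquad \Lambda_a=\Lambda(\bar\varepsilon_a)=\xi_a\coth\xi_a=\frac{\operatorname{arccosh}(1/\bar\varepsilon_a)}{\sqrt{1-\bar\varepsilon_a^2}},$$
$$J(x)=\tfrac12\sum_a\Lambda_ax_a^2,\qquad \mathcal E(\ell)=\{x:J(x)\le\ell L\}.$$

### 2.2 The horizon

**Theorem 1.** *Assume (1), let $P_0$ be regular, and fix $0<\eta<1/3$. There is $c>0$ with the following properties.*

*(a) Let $\hat P$ be any law on $\mathbb N^d$ whose likelihood is at least that of $P_0$, for example the maximum likelihood estimate over all laws. With probability tending to one, the following holds for all $t\in\mathcal E(1-3\eta)$ and all windows $\mathcal E(1-2\eta)\subset\mathcal W\subset\mathcal E(1-\eta)$:*
$$\ln\sum_{x\in\mathcal W}\hat P(x)e^{t\cdot x}=\ln Z_0(t)+O(n^{-c}).$$
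*Moreover, each cumulant of $N$ of fixed order, computed with weights proportional to $\hat P(x)e^{t\cdot x}$ on $\mathcal W$, equals the cumulant under $P_0^t$ up to $O(n^{-c})$.*

*(b) For every function $0\le F\le n^c$ there is a law $P$ with*
$$P=(1+o(1))P_0\ \text{ on }\mathcal E(1+\eta),\qquad P=(1+o(1))FP_0\ \text{ elsewhere},$$
*such that the laws of the $n$ measured events under $P$ and $P_0$ have total variation distance tending to zero.*

The horizon is therefore the surface $J=\ln n$. The fit in (a) uses no model, and the window needs $\rho$ and $\Sigma$ only to leading order. By (2), the variance of a nontrivial net charge under $P_0^t$ is at least $n^{-o(1)}$. Hence (a) also gives ratios such as $C_3/C_2$ and $C_4/C_2$. In (b), the choice $F=0$ removes the whole tail, while $F=n^c$ on a small region adds a second component.

### 2.3 Elementary estimates

The factorial moment correction is generated by
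$$S_t(m)=e^{-V\rho\cdot\theta}\prod_a\Big(1+\frac{e^{\theta_a}-1}{\varepsilon_a}\Big)^{m_a},\qquad E[S_t(m)\mid N]=e^{t\cdot x}. \tag{3}$$
Expand $\ln(1-\varepsilon+\varepsilon e^{\theta/\varepsilon})$ and $\varepsilon\ln(1+(e^\theta-1)/\varepsilon)$ to second order in $\theta$. For complex $t=O(\sqrt L)$ this gives
$$E[e^{t\cdot y}\mid N]=e^{\tau(t)\cdot x+\lambda(t)},\qquad S_t=e^{\tilde\tau(t)\cdot y+\tilde\lambda(t)}, \tag{4}$$
with holomorphic functions satisfying
$$\tau,\ \tilde\tau=t+o(\sqrt L),\qquad \lambda,\ -\tilde\lambda=\tfrac12t\cdot\nu t+o(L).$$

Let $\gamma_M$ be the centered Gaussian density with covariance $M$, and let $\gamma=\gamma_1$. On balls,
$$Q_0(y)=n^{o(1)}\gamma_{1+\nu}(y). \tag{5}$$
The upper bound is Chernoff's inequality with (2) and (4). For the lower bound, keep only the $x$ nearest to $(1+\nu)^{-1}y$ and apply Stirling's formula to the binomial probabilities. Chernoff's inequality also shows that $P_0$ and $Q_0$ have mass at most $n^{-cK^2}$ outside the ball of radius $K\sqrt L$.

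For nonnegative measures put $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. Since each term is at most $\min\{|Q'-Q|,(Q'-Q)^2/Q\}$,
$$H^2(Q+f+g,Q)\le4\sum f^2/Q+2\|g\|_1. \tag{6}$$
If $H(Q',Q_0)=o(n^{-1/2})$, then $Q'$ has mass $1+O(H)$. After normalization, its $n$-fold product is at total variation distance $o(1)$ from that of $Q_0$.

Finally, suppose the data have law $Q$, and $Q(\mathcal D^c)\le n^{-2}$ for a set $\mathcal D$ of at most $V^C$ outcomes. If $\hat Q$ has likelihood at least that of $Q$, then with probability tending to one
$$H^2(\hat Q,Q)\le V^{C'}/n. \tag{7}$$
Indeed, the empirical law $Q_n$ satisfies $\mathrm{KL}(Q_n\|\hat Q)\le\mathrm{KL}(Q_n\|Q)$, and $H^2\le\mathrm{KL}$. With probability at least $1-1/n$ all events lie in $\mathcal D$. In that case $\mathrm{KL}(Q_n\|Q)\le\sum_{\mathcal D}(Q_n-Q)^2/Q+n^{-2}$, and the right side has mean at most $(V^C+1)/n$. Markov's inequality and the triangle inequality for $H$ give (7).

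### 2.4 Normal modes of the detector

Put $\omega_a=\coth\xi_a$. For $k\in\mathbb N^d$ let $\psi_k$ be the orthonormal Hermite function with Gaussian factor $\exp(-\frac12\sum\omega_ax_a^2)$. These functions are uniformly bounded. For a finitely supported signed measure $\mu$, define its modes by
$$\mu_k=\sum_x\mu(x)\psi_k(x)/\gamma(x).$$
Put $p_0=P_0/\gamma$, so that $p_0=n^{o(1)}$ at the lattice points of a ball. Let $\varphi_t(x)=e^{-|x-t|^2/2}$ and $\varphi_{t,k}=\int\varphi_t\psi_k$. Define
$$\Phi_t(s)=\sum_at_a^2\cosh\xi_a\,\frac{\sinh(s\xi_a/2)}{\sinh(\xi_a-s\xi_a/2)}.$$
For $t\ne0$ this function is strictly convex on $[0,2)$, and
$$\Phi_t(0)=0,\quad \Phi_t'(0)=J(t),\quad \Phi_t(1)=\sum_a\frac{t_a^2}{\bar\varepsilon_a},\quad \Phi_t'(1)=\sum_a\Lambda_a\Big(1+\frac1{\bar\varepsilon_a}\Big)t_a^2. \tag{8}$$

**Lemma 1.** *The following hold for any positive diagonal $\nu$ and its associated $\xi,\psi_k,J,\mathcal E,\Phi$.*

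*(i) For a constant $c_0>0$,*
$$\int(\mu*\gamma_\nu)^2/\gamma_{1+\nu}=c_0\sum_ke^{-k\cdot\xi}\mu_k^2 .$$
*There are functions $g_k$ with $\mu_k=\int g_k\,(\mu*\gamma_\nu)$, such that both $\int g_k^2\gamma_{1+\nu}$ and $\sup|g_k|$ are at most $Ce^{k\cdot\xi}$.*

*(ii) For $s<2$, $\sum_k\varphi_{t,k}^2e^{sk\cdot\xi}=C(s)e^{\Phi_t(s)}$, where $C(s)$ is smooth, positive and independent of $t$.*

*(iii) Fix $0<\ell'<\ell$ and let $\mathcal K=\{k:k\cdot\xi\le\ell'L\}$. For $k\in\mathcal K$ we have $|\psi_k|\le Ce^{-cJ}$ outside $\mathcal E(\ell)$. For any numbers $b_k$, $k\in\mathcal K$, there is $f$ supported in $\mathcal E(\ell)$ with $(fP_0)_k=b_k$ on $\mathcal K$ and $\max|f|\lesssim\max|b_k|$.*

The next lemma transfers these modes to the binomial detector. A central limit approximation would not suffice, because its error is far larger than $n^{-1/2}$. Fix a small $\delta>0$ and put $\nu_\pm=(1\pm\delta)\nu$. Subscripts $\pm$ denote quantities built from $\nu_\pm$.

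**Lemma 2.** *(a) Let $P$ be any law with $H(\mathcal RP,Q_0)\lesssim n^{-1/2}$. Let $\mathcal B$ be a sufficiently large ball and $\mu=(P-P_0)1_{\mathcal B}$. In the modes of $\nu_+$,*
$$|\mu_k|\lesssim e^{(k\cdot\xi-L)/2}\qquad\text{for }k\cdot\xi\le L.$$

*(b) Let $\mu$ be supported on the lattice points of a ball, with $\|\mu\|_1\le4$ and $P_0+\mu\ge0$. In the modes of $\nu_-$,*
$$H^2(\mathcal R(P_0+\mu),Q_0)\lesssim\sum_ke^{-k\cdot\xi}\mu_k^2+n^{-2}.$$

### 2.5 Recovery inside the horizon

We prove Theorem 1(a), using the modes of $\nu_+$. Put $\zeta=\eta/8$, and choose $\delta$ so that $J_+\le(1-4\zeta)L$ on $\mathcal E(1-\eta)$. Let $\hat p=\hat P/\gamma$, and let $\mathcal H$ be the span of the $\psi_k$ with $k\cdot\xi\le(1-\zeta)L$. By (7) and Lemma 2(a), with probability tending to one,
$$\Big|\sum_{\mathcal B}h\,(\hat p-p_0)\Big|\lesssim n^{-\zeta/2}\|h\|_2\qquad\text{for all }h\in\mathcal H. \tag{9}$$
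The rest of the proof is deterministic. The difficulty is that $\hat p$ may be very large outside the horizon. We control that region with nonnegative test functions.

*Step 1: a localized square.* Let $t\in\mathcal E(1-\eta)$ and $\chi=\varphi_t^{1/2}$. Since $\chi(x)=\varphi_{t/\sqrt2}(x/\sqrt2)$, we approximate it by
$$u(x)=\sum_{k\cdot\xi\le(1-2\zeta)L/2}\varphi_{t/\sqrt2,k}\,\psi_k(x/\sqrt2).$$
By Lemma 1(ii) and the Cauchy–Schwarz inequality, for fixed small $s>0$,
$$\sup|u-\chi|\lesssim\exp\tfrac14\big[\Phi_{t,+}(s)-s(1-2\zeta)L\big].$$
By (8), $\Phi_{t,+}(s)\le s(1-4\zeta)L+O(s^2L)$. Hence $\sup|u-\chi|\le n^{-c_1}$ for some $c_1>0$.

The function $u^2$ has the same Gaussian factor as the $\psi_k$. Therefore $qu^2\in\mathcal H$ for every polynomial $q$ of degree at most $\zeta L/\max\xi_a$. By the Hermite recurrence, multiplication by a coordinate has $L^2$ norm $O(\sqrt L)$ on modes of index $O(L)$.

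*Step 2: the square does not see the outside.* Choose $r>0$ with $r^2\le c_1$, so small that the $r\sqrt L$-neighborhood of $\mathcal E(1-3\eta)$ lies in $\mathcal E(1-2\eta)$. Put
$$B_t=\{|x-t|\le r\sqrt L\},\qquad q=\big(|x-t|^2/(r^2L)\big)^j,\qquad j=\lfloor c_2L\rfloor .$$
Both $\|qu^2\|_2$ and $\max_{\mathcal B}q$ are at most $C^{j+1}$. For small $c_2$ we therefore have
$$qu^2\in\mathcal H,\qquad \|qu^2\|_2\le n^{\zeta/4},\qquad \max_{\mathcal B}q\le n^{c_1},\qquad 2j\le r^2L .$$
The last inequality gives $q\chi^2\le e^{-j}$. Hence $qu^2\le2e^{-j}+2n^{-c_1}$ on $\mathcal B$, and $\sum_{\mathcal B}qu^2p_0\le n^{-c}$. By (9) the same bound holds for $\hat p$. Since $\hat p\ge0$, and $q\ge1$ outside $B_t$,
$$\sum_{\mathcal B\setminus B_t}u^2(\hat p+p_0)\le n^{-c}. \tag{10}$$

*Step 3: local moments.* Let $q_0$ be a monomial in $x-t$ of fixed degree. Then $|q_0|\lesssim1$ on $\mathcal B$ and $\|q_0u^2\|_2\lesssim1$. Equations (9) and (10) give
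$$\sum_{B_t}q_0u^2(\hat p-p_0)=O(n^{-c}).$$
In particular $\sum_{B_t}u^2\hat p\lesssim1$. On $B_t$ we have $\chi\ge n^{-c_1/4}$, so $u^2=\varphi_t\,(1+O(n^{-3c_1/4}))$. Consequently
$$\sum_{B_t}q_0\varphi_t(\hat p-p_0)=O(n^{-c}). \tag{11}$$
Taking $t$ to be a lattice point also shows that $\hat p\lesssim1$ throughout $\mathcal E(1-\eta)$.

Now let $t\in\mathcal E(1-3\eta)$, so that $B_t\subset\mathcal W$. Then $\sum_{\mathcal W\setminus B_t}|q_0|\varphi_t\hat p\lesssim n^{-r^2/2}$. Also $\sum_{B_t^c}|q_0|\varphi_tp_0\le n^{-c}$, by (2) and Chernoff's inequality for $P_0^t$. Thus (11) remains true with $\hat p$ summed over $\mathcal W$ and $p_0$ over the whole lattice.

Finally,
$$e^{t\cdot x}\gamma(x)=(2\pi)^{-d/2}e^{|t|^2/2}\varphi_t(x), \tag{12}$$
and $\sum\varphi_tp_0=n^{o(1)}$. This proves the claim for the partition function and for the normalized moments about $t$. These moments are $\lesssim1$, and the cumulants are polynomials in them. Converting from $x$ to $N$ costs only a power of $V$. ∎

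### 2.6 Freedom outside the horizon

We prove Theorem 1(b), using the modes of $\nu_-$. Choose $\delta$ so that $\Omega=\mathcal E_-(1+\eta/2)$ lies in $\mathcal E(1+\eta)$. Let $\mathcal K=\{k\cdot\xi\le(1+\eta/4)L\}$. For a large ball $\mathcal B$ put
$$\mu'=(F-1)P_0\,1_{\mathcal B\setminus\mathcal E(1+\eta)}.$$
By Lemma 1(iii) and (2), there is $c_3>0$, independent of $c$, such that $\|\mu'\|_1$ and all $|\mu'_k|$ with $k\in\mathcal K$ are $\lesssim n^{c-c_3}$. Take $c<\min(c_3,\eta/16)$.

Lemma 1(iii) gives a function $f=o(1)$ on $\Omega$ such that $\mu=\mu'+fP_0$ has $\mu_k=0$ for all $k\in\mathcal K$. The other modes satisfy $|\mu_k|\lesssim n^c$. Lemma 2(b) now gives
$$H^2(\mathcal R(P_0+\mu),Q_0)\lesssim n^{2c-1-\eta/4}+n^{-2}\lesssim n^{-1-\eta/8}.$$
Multiplying $P_0$ by $F$ outside $\mathcal B$ changes the measure by at most $n^{-2}$ in $\ell^1$, if $\mathcal B$ is large enough. Normalizing gives the required law $P$. ∎

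## 3. Error Estimation at Shifted Chemical Potentials

In this section we assume (1) and (2), and take $t=\sqrt L\,v$ with $v\ne0$ fixed.

### 3.1 The factorial moment correction

Let $\tilde Z(t)$ be the average of $S_t(m)$ over the events. It is an unbiased estimate of $Z_0(t)$. The Taylor coefficients of $\ln\tilde Z$ at zero give the corrected cumulants of [3].

**Proposition.** *The relative variance of $\tilde Z(t)$ is $n^{-1+\Phi_v(1)+o(1)}$. If $\frac12\sum v_a^2/\bar\varepsilon_a>1$, then $\tilde Z(t)/Z_0(t)\to0$ in probability.*

*Proof.* Equations (2) and (4) give $ES_t^2\lesssim Z_0(t)^2e^{t\cdot(1+\nu)t}$. By (5), the lattice point nearest to $y=2(1+\nu)t$ gives the matching lower bound.

For the second claim put $\|y\|^2=y\cdot(1+\nu)^{-1}y$ and $y_t=(1+\nu)t$. Choose $\delta>0$ with $\|y_t\|^2>2(1+2\delta)L$. By (5), with probability tending to one all events satisfy $\|y\|^2\le2(1+\delta)L$. On that set,
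$$Q_0(y)S_t(y)/Z_0(t)\lesssim e^{-\|y-y_t\|^2/2}\le n^{-c}.$$
Markov's inequality completes the proof. ∎

Since $\xi<\sinh\xi$, we have $\Lambda_a<1/\bar\varepsilon_a$. The resummed correction therefore fails in a region where unfolding succeeds.

### 3.2 The smallest possible error bar

Let $\mathcal P$ be the set of laws with $\frac12P_0\le P\le2P_0$. Define $\operatorname{err}(t)$ as the infimum of the numbers $\epsilon$ for which some estimator lies within $\epsilon$ of $\ln Z_P(t)$ with probability at least 68%, for every $P\in\mathcal P$.

**Theorem 2.** *Under (1) and (2),*
$$\operatorname{err}(t)^2=n^{-\beta(v)+o(1)},\qquad \beta(v)=\max_{0\le s\le1}\big[s-\Phi_v(s)\big].$$
*Maximum likelihood over $\mathcal P$ attains this exponent.*

By (8) and convexity there are three regions.

1. If $\sum\Lambda_a(1+1/\bar\varepsilon_a)v_a^2\le1$, then $\beta=1-\Phi_v(1)$. The standard deviation of the factorial moment correction has the optimal exponent.
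2. If that sum exceeds one but $J(v)<1$, then $\beta>\max\{0,1-\Phi_v(1)\}$. The optimal error tends to zero, and it is smaller than that standard deviation by a power of $n$.
3. If $J(v)\ge1$, then $\beta=0$.

*Proof of the upper bound.* The laws $P\in\mathcal P$ are regular, uniformly in $P$. Let $\hat P$ maximize the likelihood over $\mathcal P$, and put $\mu=(\hat P-P)1_{\mathcal B}$. Use the modes of $\nu_+$.

Every mode satisfies $|\mu_k|\lesssim1$. Combining this with (7) and Lemma 2(a) gives
$$|\mu_k|\lesssim e^{s(k\cdot\xi-L)/2}\qquad\text{for all }k\text{ and all }s\in[0,1].$$
For large $\mathcal B$, the complement of $\mathcal B$ contributes at most $n^{-2}Z_0(t)$ to either partition function. By (12), the Cauchy–Schwarz inequality and Lemma 1(ii),
$$\frac{|Z_{\hat P}(t)-Z_P(t)|}{Z_0(t)}\lesssim\sum_k|\varphi_{t,k}\mu_k|+n^{-2}\lesssim e^{[\Phi_{t,+}(s+\delta)-sL]/2}.$$
Both partition functions are within a factor of two of $Z_0(t)$, so the same bound holds for the difference of their logarithms. Optimize over $s$ and let $\delta\to0$.

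*Proof of the lower bound.* Use the modes of $\nu_-$. Let $\beta_-<1$ be the corresponding exponent and $s_*$ its maximizer.

Give the index $k$ a probability proportional to $\varphi_{t,k}^2e^{s_*k\cdot\xi}$. By Lemma 1(ii), $k\cdot\xi$ then has mean $\Phi'_{t,-}(s_*)+O(1)$ and variance $O(L)$. Only $O(L^d)$ indices have $k\cdot\xi=O(L)$. Chebyshev's inequality therefore gives an index $k$ with
$$k\cdot\xi=\Phi'_{t,-}(s_*)+O(\sqrt L),\qquad \varphi_{t,k}^2\gtrsim e^{\Phi_{t,-}(s_*)-s_*k\cdot\xi}.$$
The derivative $\Phi'_{t,-}(s_*)$ equals $L$ if $0<s_*<1$. It is at least $L$ if $s_*=0$, and at most $L$ if $s_*=1$. In all three cases
$$\varphi_{t,k}^2\min\{1,e^{k\cdot\xi-L}\}\gtrsim n^{-\beta_-}.$$

Put $b=n^{-\delta}\min\{1,e^{(k\cdot\xi-L)/2}\}$. Choose $\ell'$ so large that $\mathcal K$ contains $k$, and that both $\sum_{l\notin\mathcal K}e^{-l\cdot\xi}$ and $\sum_{l\notin\mathcal K}|\varphi_{t,l}|$ are at most $n^{-2}$. Lemma 1(iii) gives $\mu=fP_0$ with $|f|\lesssim n^{-\delta}$, whose $k$-th mode is $b$ and whose other modes in $\mathcal K$ vanish. The remaining modes are $\lesssim1$.

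By Lemma 2(b), $H(\mathcal R(P_0+\mu),Q_0)\lesssim n^{-1/2-\delta}$. By (12), adding $\mu$ changes $\ln Z_0(t)$ by an amount $\gtrsim n^{-\beta_-/2-\delta}$. Normalization changes it by $\lesssim n^{-1/2-\delta}$, which is smaller.

We have thus found two laws in $\mathcal P$ whose data are asymptotically indistinguishable. An estimator with 68% coverage at both must have $2\epsilon$ at least the difference of their values of $\ln Z$. Letting $\delta\to0$ finishes the proof. ∎

## 4. Application to the Skellam Distribution

### 4.1 Reach in baryon chemical potential

Take independent Poisson numbers of protons and anti-protons, as in the simulations of [3]. Shift the baryon chemical potential by $\hat\mu$ times the temperature. Under (1), the horizon is
$$\ln n=\frac{\hat\mu^2}{2}\Big[\Lambda(\varepsilon_p)\langle N_p\rangle+\Lambda(\varepsilon_{\bar p})\langle N_{\bar p}\rangle\Big].$$
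For equal efficiencies, a shift that needs $n_1=e^{\hat\mu^2C_2/2}$ events with a perfect detector needs $n_1^{\Lambda+o(1)}$ events after losses. The resummed factorial moment correction needs at least $n_1^{1/\varepsilon+o(1)}$.

| $\varepsilon$ | 0.8 | 0.6 | 0.5 | 0.4 | 0.3 | 0.1 |
|---|---|---|---|---|---|---|
| $\Lambda(\varepsilon)$ | 1.16 | 1.37 | 1.52 | 1.71 | 1.96 | 3.01 |
| $1/\varepsilon$ | 1.25 | 1.67 | 2.00 | 2.50 | 3.33 | 10.0 |

As $\varepsilon\to0$, $\Lambda(\varepsilon)$ grows only like $\ln(2/\varepsilon)$.

### 4.2 Statistics exponential in the volume

We now replace (1) by $\ln n/V\to\alpha\in(0,\infty)$. The accessible shifts are then of order one, and the Gaussian form (2) no longer applies.

Let $P_0$ consist of independent Poisson counts with means $V\rho_a$. Put $G_P(z)=\sum_NP(N)z^N$. Define $\operatorname{err}(z)$ as in Section 3.2, with the same class $\mathcal P$, for the quantity $\ln G_P(z)$. For complex fugacities $z\in\mathbb C^d$ put
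$$U_0(z)=\sum_a\rho_a(|z_a|-1),\qquad U_1(z)=\sum_a\rho_a\Big(\operatorname{Re}z_a-1+\frac{|z_a-1|^2}{2\varepsilon_a}\Big).$$
Let $u_\alpha$ be the supremum of all plurisubharmonic functions lying below $\min\{U_0,U_1-\alpha/2\}$. For $d=1$ this is a planar obstacle problem.

**Theorem 3.** *In this setting, for every $z^0\in(0,\infty)^d$ other than $\mathbf 1=(1,\dots,1)$,*
$$\lim V^{-1}\ln\operatorname{err}(z^0)=u_\alpha(z^0)-U_0(z^0).$$
*Maximum likelihood over $\mathcal P$ attains this exponent.*

*Proof.* The function $\sum\rho_a(\operatorname{Re}z_a-1)-\alpha/2$ is admissible, so $u_\alpha$ is finite. The obstacle equals $U_0$ outside a compact set and is therefore globally Lipschitz. Translating admissible functions shows that $u_\alpha$ is Lipschitz, and hence plurisubharmonic. It is also invariant under complex conjugation.

*Upper bound.* Let $G=G_{\hat P}-G_P$. Clearly $|G|\le4e^{VU_0}$. With $w_a=1+(z_a-1)/\varepsilon_a$ we also have
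$$G(z)=\sum_m(\mathcal R\hat P-\mathcal RP)(m)\,w^m .$$
The Cauchy–Schwarz inequality gives
$$|G|\le3H(\mathcal R\hat P,\mathcal RP)\Big(\sum_mQ_0(m)|w^m|^2\Big)^{1/2}=3H(\mathcal R\hat P,\mathcal RP)\,e^{VU_1}.$$
Apply (7) with $\mathcal D=\{|m|\le KV\}$. With probability tending to one, $V^{-1}\ln|G|-o(1)$ is admissible, so it is at most $u_\alpha$. Dividing $G(z^0)$ by $G_P(z^0)\ge\frac12e^{VU_0(z^0)}$ proves the upper bound.

*Lower bound.* We use Hörmander's extension theorem [17, Theorem 4.4.3] in the following form. Let $\phi$ be plurisubharmonic on $\mathbb C^d$ and vary by at most $C_0$ over unit distances. Then there is an entire function $g$ with $g(0)=1$ and
$$\int|g|^2e^{-\phi}(1+|\zeta|^2)^{-3d}\le C(d,C_0)\,e^{-\phi(0)}.$$
Apply this to $\phi(\zeta)=2Vu_\alpha(z^0+\zeta/V)$, and use the sub-mean value inequality to obtain a pointwise bound. Symmetrize under conjugation. Then multiply by $(z_a-1)/(z^0_a-1)$ for a bin with $z^0_a\ne1$. The result is an entire function $G(z)=\sum\mu(N)z^N$ with real coefficients and
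$$G(\mathbf 1)=0,\qquad G(z^0)=e^{Vu_\alpha(z^0)},\qquad |G(z)|\le C[V(1+|z|)]^{3d+1}e^{Vu_\alpha(z)}.$$

Apply Cauchy's estimate on the torus $|z_a|=(N_a+1)/(V\rho_a)$, using $u_\alpha\le U_0$. Apply it again on $|w_a|^2=(m_a+1)/(V\rho_a\varepsilon_a)$, using $u_\alpha\le U_1-\alpha/2$. Stirling's formula gives
$$|\mu(N)|\le(V+|N|)^CP_0(N),\qquad |\mathcal R\mu(m)|\le(V+|m|)^Ce^{-\alpha V/2}\sqrt{Q_0(m)}.$$

Let $\mu'$ be the restriction of $\mu$ to $|N|\le KV$. The discarded part is at most $e^{-C_KV}$ in $\ell^1$, with or without the weight $(z^0)^N$, where $C_K\to\infty$ as $K\to\infty$. Fix $\delta>0$, take $K$ large, and let $P$ be the normalization of $P_0+e^{-\delta V}\mu'$.

Then $P\in\mathcal P$ for large $V$. The measure $\mathcal R\mu'$ is supported on $|m|\le KV$, so (6) gives $H^2(\mathcal RP,Q_0)=o(1/n)$. On the other hand, $\ln G_P(z^0)-\ln G_{P_0}(z^0)$ is of order $e^{V(u_\alpha(z^0)-U_0(z^0)-\delta)}$. The two-point argument of Section 3.2 applies, and we let $\delta\to0$. ∎

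The factorial moment estimate has relative variance $(e^{2V(U_1-U_0)}-1)/n$ at $z^0$. Its standard deviation therefore has the optimal exponent exactly where $u_\alpha$ touches the obstacle $U_1-\alpha/2$.

The cost of low efficiency is again at most logarithmic. Take a common efficiency $\varepsilon$ and put $A_j=\sum\rho_a|z^0_a-1|^j$. On the complex line $z=\mathbf 1+\zeta(z^0-\mathbf 1)$, the subharmonic function $u_\alpha-\sum\rho_a(\operatorname{Re}z_a-1)$ lies below both $2A_1|\zeta|$ and $A_2|\zeta|^2/(2\varepsilon)-\alpha/2$. The three-circles inequality with radii $\sqrt\varepsilon$, $1$ and $e$ shows that the optimal error is exponentially small when
$$\alpha>A_2+2eA_1\ln(1/\varepsilon).$$
The relative variance of the factorial moment estimate is exponentially small only when $\alpha>A_2/\varepsilon$.

## 5. Summary

For regular systems with $\ln V\ll\ln n\ll V$, binomial losses restrict the recoverable part of a multiplicity distribution to the ellipsoid $\frac12\sum\Lambda(\bar\varepsilon_a)x_a^2<\ln n$. Unconstrained maximum likelihood unfolding reaches this boundary, and no method passes it. Within a factor-of-two class we obtained the optimal error exponent of the log partition function. For a Poisson reference we also obtained it when $\ln n\propto V$.

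The results are asymptotic, and we have not quantified the $o(1)$ terms at present experimental multiplicities. They do not cover non-binomial responses or volume fluctuations that violate (2). Recovery without a constraint on the tails is proved only in regime (1). Our comparison with factorial moments concerns their sum to all orders, and it raises no objection to their use for fixed-order cumulants at the measured chemical potential.

## Appendix A. Proof of Lemma 1

In one dimension, Mehler's formula reads, for $\vartheta>0$,
$$\sum_ke^{-\vartheta k}\psi_k(x)\psi_k(x')=\sqrt{\frac{\omega}{\pi(1-e^{-2\vartheta})}}\exp\Big(-\omega\,\frac{(x^2+x'^2)\cosh\vartheta-2xx'}{2\sinh\vartheta}\Big). \tag{A.1}$$
All kernels below are products over coordinates.

(i) Let $\pi(x|y)=\gamma(x)\gamma_\nu(y-x)/\gamma_{1+\nu}(y)$ and
$$\Pi(x,x')=\int\pi(x|y)\pi(x'|y)\gamma_{1+\nu}(y)\,dy .$$
In each coordinate, $\Pi$ is the bivariate normal density with unit variances and correlation $\bar\varepsilon=1/\cosh\xi$. Comparison with (A.1) at $\vartheta=\xi$ gives
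$$\Pi(x,x')=c_0\sum_ke^{-k\cdot\xi}\psi_k(x)\psi_k(x').$$
Expanding the square in $\int(\mu*\gamma_\nu)^2/\gamma_{1+\nu}$ proves the first identity. Now put
$$g_k(y)=c_0^{-1}e^{k\cdot\xi}\int\psi_k(x)\pi(x|y)\,dx .$$
The expansion of $\Pi$ gives $g_k*\gamma_\nu=\psi_k/\gamma$ and $\int g_k^2\gamma_{1+\nu}=c_0^{-1}e^{k\cdot\xi}$. The supremum bound holds because $\pi(\cdot|y)$ is a probability density.

(ii) Integrate (A.1) against $\varphi_t(x)\varphi_t(x')$. With $z=e^{-\vartheta}$, the Gaussian integral is
$$\sum_k\varphi_{t,k}^2z^k=\frac{2\sqrt{\pi\omega}}{\sqrt{(\omega+1)^2-(\omega-1)^2z^2}}\exp\frac{\omega t^2(z-1)}{(\omega+1)-(\omega-1)z}.$$
The right side is holomorphic for $|z|<(\omega+1)/(\omega-1)=e^{2\xi}$, so the identity extends to that disc. Substituting $z=e^{s\xi}$ gives (ii).

(iii) The diagonal of (A.1) gives, for $s>0$,
$$\psi_k(x)^2\le C_s\exp\Big(sk\cdot\xi-\sum_a\omega_ax_a^2\tanh(s\xi_a/2)\Big).$$
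For $k\in\mathcal K$ and $x\notin\mathcal E(\ell)$, the exponent is at most $-s(1-\ell'/\ell-O(s^2))J(x)$. A small fixed $s$ proves the decay estimate.

Next let $h$ be in the span of the modes in $\mathcal K$, with $\|h\|_2=1$. Differentiation has norm $O(\sqrt L)$ on modes of index $O(L)$. Hence the Fourier transform of $h^2$ at frequency $\kappa$ is at most $C(\sqrt L/|\kappa|)^{2d}$. The full lattice of $x$ has spacing of order $V^{-1/2}$. Poisson summation shows that $\sum h^2$ over this lattice, multiplied by the cell volume, is $1+O((L/V)^d)$.

By the decay estimate, the points outside $\mathcal E(\ell)$ contribute at most $n^{-c}$ to the sum. Thus $\sum_{\mathcal E(\ell)}h^2\ge1$. The Gram matrix $\sum_{\mathcal E(\ell)}p_0\psi_k\psi_l$, $k,l\in\mathcal K$, therefore has least eigenvalue at least $n^{-o(1)}$. Solving its linear system with right side $b$ gives $f$ as a combination of the $\psi_l$ restricted to $\mathcal E(\ell)$. Since $|\mathcal K|\lesssim1$, the bound on $f$ follows. ∎

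## Appendix B. Proof of Lemma 2

### B.1 Comparison of binomial and Gaussian noise

Let $\mu$ be supported on the lattice points of a ball, with $\|\mu\|_1\le4$. We claim that for every fixed $C$, uniformly on any ball,
$$|\mu*\gamma_{\nu_+}|\lesssim|\mathcal R\mu|*\gamma_{\delta\nu}+n^{-C}, \tag{B.1}$$
$$|\mathcal R\mu|\lesssim|\mu*\gamma_{\nu_-}|*\gamma_{\delta\nu}+n^{-C}. \tag{B.2}$$
Here $\mathcal R\mu$ is a measure on the lattice of $y$, and (B.2) bounds its point masses.

Let $\Gamma$ be the real cube $\max|b_a|\le B\sqrt L$, with $B$ a large constant. Suppose $r(t)$ is holomorphic and $o(L)$ for complex $t=O(\sqrt L)$. For real $w=O(\sqrt L)$,
$$\Big|\int_\Gamma e^{ib\cdot w-\frac\delta2b\cdot\nu b+r(ib)}\,db\Big|\lesssim\gamma_{\delta\nu}(w)+n^{-cB^2}. \tag{B.3}$$
To see this, shift the real part of each $t_a=ib_a$ from $0$ to $-w_a/(\delta\nu_a)$. The shifted integral gives the first term. During the shift, the real parts contribute a nonpositive amount to the quadratic exponent. The side integrals have some $|b_a|=B\sqrt L$ and give the second term.

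To prove (B.1), write $\gamma_{\nu_+}(y'-x)$ as a Fourier integral, restrict it to $\Gamma$, and use (3) for $e^{ib\cdot x}$. Up to $O(n^{-cB^2})$,
$$\mu*\gamma_{\nu_+}(y')=(2\pi)^{-d}\sum_y\mathcal R\mu(y)\int_\Gamma S_{ib}(y)\,e^{-ib\cdot y'-\frac12b\cdot\nu_+b}\,db .$$
For $y$ in a ball, (4) puts the integral in the form (B.3) with $w=y-y'$. For all $y$, the integral is $\lesssim e^{o(\sqrt L)|y|}$. On the support of $\mu$, Hoeffding's inequality gives
$$\Pr(|y-x|>a\mid N)\le Ce^{-ca^2}. \tag{B.4}$$
The terms with $y$ outside a sufficiently large ball therefore contribute at most $n^{-C}$.

To prove (B.2), apply Fourier inversion on the lattice of $y$, whose cells have volume less than one. On a fundamental domain, the binomial characteristic function satisfies $|E[e^{ib\cdot y}\mid N]|\le e^{-c|b|^2}$. We may therefore again restrict the integral to $\Gamma$. There we use (4) and the identity
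$$\sum_x\mu(x)e^{\tau\cdot x}=e^{-\frac12\tau\cdot\nu_-\tau}\int e^{\tau\cdot y'}(\mu*\gamma_{\nu_-})(y')\,dy'.$$
This expresses $\mathcal R\mu(y)$ as an integral of $\mu*\gamma_{\nu_-}$ against a multiple, at most one, of the kernel
$$\int_\Gamma\exp\big(\tau(ib)\cdot y'-\tfrac12\tau(ib)\cdot\nu_-\tau(ib)+\lambda(ib)-ib\cdot y\big)\,db .$$
For $y'$ in a ball this has the form (B.3) with $w=y'-y$. Elsewhere it is $\lesssim e^{o(\sqrt L)|y'|}$, and the Gaussian decay of $\mu*\gamma_{\nu_-}$ makes the contribution at most $n^{-C}$.

### B.2 Proof of part (a)

Put $Q=\mathcal RP$. For any $N$ we have $E[y\mid N]=x$ and $E[|y-x|^2\mid N]\le C(1+|x|)$. If $\mathcal B$ has radius $K\sqrt L$, Chebyshev's inequality gives
$$P(\mathcal B^c)\le2Q(|y|>K\sqrt L/2).$$
Every set $\mathcal D$ satisfies $Q(\mathcal D)\le2Q_0(\mathcal D)+2H^2(Q,Q_0)$. Hence $P(\mathcal B^c)\lesssim1/n$ for large $K$.

With $\Delta=\sqrt Q-\sqrt{Q_0}$ we have $Q-Q_0=2\sqrt{Q_0}\,\Delta+\Delta^2$. Therefore
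$$|\mathcal R\mu|\le2\sqrt{Q_0}\,|\Delta|+\varrho,\qquad \|\Delta\|_2\lesssim n^{-1/2},\qquad \|\varrho\|_1\lesssim n^{-1}.$$

Take $g_k$ from Lemma 1(i) for $\nu_+$, with $k\cdot\xi\le L$, and put $\bar g=|g_k|*\gamma_{\delta\nu}$. Since $|g_k|\le Cn$, the integral defining $\mu_k$ can be restricted to a large ball with error $n^{-2}$. Then (B.1) gives
$$|\mu_k|\lesssim n^{-1/2}\Big(\sum Q_0\bar g^2\Big)^{1/2}+n^{-1}\sup\bar g+n^{-2}.$$
By Jensen's inequality, $\sum Q_0\bar g^2\le\int g_k^2\,(Q_0*\gamma_{\delta\nu})$. By (5), the part of $Q_0$ in a ball contributes $\lesssim\gamma_{1+\nu_+}$ to this convolution. For a large ball, the remaining part has mass at most $n^{-3}$. Thus $\sum Q_0\bar g^2\lesssim e^{k\cdot\xi}$, and
$$|\mu_k|\lesssim n^{-1/2}e^{k\cdot\xi/2}+n^{-1}e^{k\cdot\xi}\lesssim e^{(k\cdot\xi-L)/2}.$$

### B.3 Proof of part (b)

By (B.4), $|\mathcal R\mu|$ has mass at most $n^{-2}$ outside a large ball. Put $h=\mu*\gamma_{\nu_-}$. The Cauchy–Schwarz inequality, the bound $\gamma_{\delta\nu}^2\le C\gamma_{\delta\nu}$ and Lemma 1(i) give
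$$(|h|*\gamma_{\delta\nu})^2\le C\gamma_{1+\nu}\int\frac{h^2}{\gamma_{1+\nu_-}}=C'\gamma_{1+\nu}\sum_ke^{-k\cdot\xi}\mu_k^2 .$$
Inside the ball, $Q_0$ is bounded below by a fixed negative power of $n$. Equation (5), together with (B.2) for large $C$, therefore gives
$$(\mathcal R\mu)^2/Q_0\lesssim\sum_ke^{-k\cdot\xi}\mu_k^2+n^{-2}$$
at each of its $\lesssim1$ lattice points. Inequality (6) completes the proof. ∎
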